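# The Worst-Case Sample Complexity of Erasing Text Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many watermarked texts an attacker must see, in the worst case, before it can erase a watermark. Sato et al. (2023) proved that a watermark of distortion $\varepsilon'$ and false positive rate $\delta$ can be erased at cost $\varepsilon'$ if the distribution of watermarked texts is known, and suggested estimating this distribution from samples. We consider a computationally unbounded eraser that knows the unwatermarked model and sees $m$ independent texts marked with one key. The model has at most $N$ outputs in a finite metric space. Suppose the watermark moves each text by at most $\varepsilon'$ and the eraser by at most $\alpha\varepsilon'$, where $2r-1\le\alpha<2r+1$ for a fixed integer $r\ge1$. For $N\ge\delta^{-r}$, the worst-case probability that the watermark survives the best eraser is

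$$\Theta\Big(\min\big\{1,\ \delta+(N\delta^r/m)^{1/(r+1)}\big\}\Big).$$

The sample-dependent term is attained by a watermark that inserts a single word. We also treat budgets that hold only in expectation. For a fixed survival probability $\eta\le1/2$, the optimal $\alpha$ is then $(1+o(1))\log(N/m)/(2\eta\log(1/\delta))$, provided that $\delta\to0$ and this ratio tends to infinity.

## 1 Introduction

Text watermarks are meant to reveal that a text came from a large language model (LLM), even after a user has edited it. A provider that reuses its key also supplies that user with examples of the watermark. Attacks that learn from such examples are effective against several popular schemes (Jovanović et al., 2024). It is natural to ask how long *any* watermark can resist them.

Sato et al. (2023) settled the case of infinitely many examples. Suppose a watermark moves the text by $\varepsilon'$ on average, and its detector has false positive rate $\delta$. Their Theorem B.1 gives an eraser that lowers the detection rate to $\delta$ and increases any 1-Lipschitz loss by at most $\varepsilon'$. This eraser depends on the distribution $q$ of watermarked texts. They regard the dependence as reasonable because a user can sample from $q$.

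However, their analysis does not say how many samples are needed. The answer is not simply the cost of estimating $q$. The eraser only has to avoid a set of probability $\delta$, and it can compensate for missing samples by editing more.

We determine this trade-off. In the worst case, the guarantee of Sato et al. is very expensive: for small $\delta$, a detection rate of $16\delta$ takes $\Theta(N/\delta)$ samples, which exceeds the number of possible texts. Extra editing helps in discrete steps, which occur when the budget reaches an odd multiple of the watermark's distortion.

Our contributions are the following.

- We construct Padmark, a watermark that inserts one word. On a suitable model with at most $N$ outputs, where $N\ge\delta^{-r}$ and $\delta$ is small, lowering its detection rate to a small constant with at most $2r$ insertions and deletions requires $\Omega_r(N\delta^r)$ samples.
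- We prove that no watermark of bounded distortion, in any finite metric space, does better. The two bounds match in $N$, $m$ and $\delta$ simultaneously, up to a factor $O(r)$ in the survival probability (Theorem 3.3).
- For the average budgets of Sato et al., we find the optimal loss with its exact leading constant, when $\delta\to0$ and $\log(N/m)/\log(1/\delta)\to\infty$ (Theorem 3.4).

## 2 Problem Setting

A *model* consists of a finite metric space $(\mathcal X,d)$ of texts, a random prompt $C$, and an output $X=f(C)$. We write $p$ for the law of $X$ and $\mathcal S$ for its support, and assume $|\mathcal S|\le N$.

A *watermark* with a fixed key $k$ outputs $Y=g(C,k)$, and its detector flags a set $D\subseteq\mathcal X$. We always require $p(D)\le\delta$, where $0<\delta<1$. We identify the watermark with the pair $(\gamma,D)$, where $\gamma$ is the law of $(X,Y)$.

An *$m$-sample eraser* receives a target $Y$ and $m-1$ examples, which are independent copies of $Y$ under the same key. It outputs a random text $Z$. It knows the model and the numerical parameters, but not $(\gamma,D)$ or the prompts. The *survival probability* is $\Pr[Z\in D]$. We consider two kinds of budget.

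**Hard budgets.** The watermark satisfies $d(X,Y)\le\varepsilon'$ almost surely, and the eraser satisfies $d(Y,Z)\le\alpha\varepsilon'$ on every input. Define

$$\eta^*(N,m,\delta,\alpha)=\sup_{\text{model},\ \varepsilon'>0}\ \ \inf_{\text{eraser}}\ \ \sup_{\text{watermark}}\ \Pr[Z\in D].$$

**Average budgets.** The watermark satisfies $\mathbb E\,d(X,Y)\le\varepsilon'$. Let $\alpha^*(N,m,\delta,\eta)$ be the infimum of all $\alpha$ with the following property. For every model and every $\varepsilon'>0$, some eraser achieves

$$\Pr[Z\in D]\le\eta,\qquad \mathbb E[\mathcal L(Z,C)-\mathcal L(Y,C)]\le\alpha\varepsilon'$$

for every watermark and every loss $\mathcal L$ that is 1-Lipschitz in its first argument.

In both cases, if watermarking increases the expected loss by $\varepsilon$, then the total increase after erasing is at most $\varepsilon+\alpha\varepsilon'$. The theorem of Sato et al. corresponds to $m=\infty$, $\alpha=1$ and $\eta=\delta$.

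Our upper bounds cover every $\gamma$ that has first marginal $p$ and meets the budget. Our lower bounds use deterministic watermarks that are public except for the key and are always detected before the attack. Logarithms are natural, and $x_+=\max\{x,0\}$.

## 3 Proposed Method

We first describe a watermark that is hard to learn, and then show that it is essentially the hardest one.

### 3.1 A One-Word Watermark (Padmark)

Fix integers $n\ge1$, $v\ge n+1$ and $R\ge1$. A text is a pair $(a,W)$ with a *topic* $a\in\{0,\dots,R\}$ and a set of words $W\subseteq\{1,\dots,v\}$. It is written as $n+1$ copies of a symbol reserved for topic $a$, followed by the words of $W$ in increasing order. The insertion–deletion distance between two such strings is

$$d\big((a,W),(a',W')\big)=2(n+1)\,\mathbf 1[a\ne a']+|W\triangle W'|.$$

The key contains an independent, uniformly random ordering of the vocabulary for each topic. The first word in that ordering is the topic's *secret word*.

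Padmark *pads* $(a,W)$ by inserting the first word, in the ordering of topic $a$, that is missing from $W$. The padded text therefore always contains the secret word. The detector flags every text outside $\mathcal S$, and every text with $a\ge1$ that contains the secret word of its topic.

Call the target *fresh* if no example has its topic. We use the following observation.

**Symmetry.** Let $W$ be a uniform $n$-set, let the key be random, and let $W'$ be the padded set. The experiment is invariant under permutations of the vocabulary. Hence $W'$ is a uniform $(n+1)$-set, and given $W'$, the secret word and the inserted word are each uniform in $W'$. For a fresh target this remains true given the examples, because they involve only other topics' orderings.

**Proposition 3.1.** *Let $n=r$ and $0<\theta<1$. Let $X=(0,\emptyset)$ with probability $1-\theta$. Otherwise, let $X$ be uniform among the texts with $a\ge1$ and $|W|=r$. For every key, Padmark has $d(X,Y)=1$, is always detected, and has false positive rate $\theta r/v$. For every $m$-sample eraser with $d(Y,Z)<2r+1$, some key satisfies*

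$$\Pr[Z\in D]\ge\frac{\theta}{r+1}\Big(1-\frac{m\theta}{R}\Big).$$

*Proof.* Padding inserts one word and produces a text outside $\mathcal S$. A uniform $r$-set contains a given word with probability $r/v$. This proves the first assertion.

Now draw the key at random. By a union bound, the target has $a\ge1$ and is fresh with probability at least $\theta(1-m\theta/R)$. Condition on this event, on $Y=(a,W')$, on the examples and on $Z$. The budget forces $Z$ to have topic $a$.

If $Z\notin\mathcal S$, it is flagged. Otherwise $Z=(a,W'')$ with $|W''|=r$, and

$$d(Y,Z)=2r+1-2|W'\cap W''|.$$

So $W''$ keeps at least one word of $W'$. By symmetry, it keeps the secret word with probability at least $1/(r+1)$. The bound thus holds on average over keys, and hence for some key. ∎

### 3.2 Limitation

Padmark can be defeated in two ways. An eraser with budget $2r+1$ can replace all the words. An eraser with many examples of each topic can find the secret words. Resisting the first attack requires longer texts, and resisting the second requires more topics. Both increase $N$. The next theorem shows that every watermark faces the same trade-off.

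### 3.3 Sample Complexity Theorem

**Theorem 3.2 (Sample Complexity Theorem, Informal).** *Fix $r$, and let $\delta$ be small and $N\ge\delta^{-r}$. Under hard budgets, an eraser allowed $2r-1$ times the watermark's distortion needs $\Theta(N\delta^r)$ samples in the worst case to lower the detection rate to a small constant. The order stays the same until the ratio reaches $2r+1$.*

The precise statement describes the whole learning curve.

**Theorem 3.3 (Sample Complexity Theorem, Formal).** *Let $N,m,r$ be positive integers, let $2r-1\le\alpha<2r+1$, and put*

$$u=\min\Big\{1,\ \big(N\delta^r/m\big)^{1/(r+1)}\Big\}.$$

*Then*

$$\eta^*(N,m,\delta,\alpha)\le8\delta+4u.$$

*If $N\ge\delta^{-r}$, then also*

$$\eta^*(N,m,\delta,\alpha)\ge\max\Big\{\delta,\ \frac{u}{40(r+1)}\Big\}.$$

Appendix A contains the proof. In particular, suppose $N\ge\delta^{-r}$ and $16\delta\le\eta<1/(40(r+1))$. The least $m$ with $\eta^*\le\eta$ satisfies

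$$\frac{N\delta^r}{\big(40(r+1)\eta\big)^{r+1}}\ \le\ m\ \le\ \Big\lceil N\delta^r(8/\eta)^{r+1}\Big\rceil. \tag{1}$$

The idea of the upper bound is that a robust watermark reveals its own detector. If every text within the eraser's reach of $Y$ is likely to be flagged, then observing $Y$ gives information about all of those texts. Robustness also forces balls in the metric space to grow quickly, so there are many such texts. The flagged set has probability only $\delta$, so this cannot continue for many samples.

For average budgets we obtain the exact leading constant. Define

$$c(\eta)=\begin{cases}1/(2\eta)&(0<\eta\le1/2),\\ 2(1-\eta)&(1/2<\eta<1).\end{cases}$$

**Theorem 3.4 (Average Budgets).** *Fix $\eta\in(0,1)$. If $\delta\to0$ and $\log(N/m)/\log(1/\delta)\to\infty$, then*

$$\alpha^*(N,m,\delta,\eta)=(1+o(1))\,c(\eta)\,\frac{\log(N/m)}{\log(1/\delta)}.$$

Appendix B proves non-asymptotic bounds in both directions.

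**Remark (Implications).** Equation (1) has three consequences within its range.

First, access to $q$ is a strong assumption in the worst case. Survival probability $16\delta$ takes $\Theta_r(N/\delta)$ samples for every fixed $r$.

Second, erasing is cheaper than estimating. At $\alpha=1$ it takes $\Theta(N\delta/\eta^2)$ samples, whereas estimating a distribution on $N$ points to total variation $\eta$ takes $\Theta(N/\eta^2)$.

Third, each additional $2\varepsilon'$ of editing divides the number of samples by $\Theta_r(\eta/\delta)$. A very small false positive rate therefore shortens the best possible lifetime of a key.

**Remark (Scope).** The lower bounds use designed models and long keys, so they do not show that natural language admits equally strong watermarks. The erasers are not claimed to be efficient. Chosen prompts and detector queries are outside our setting. We leave open the factor $O(r)$ between the bounds of Theorem 3.3.

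## 4 Related Work

The closest work is Sato et al. (2023), whose framework we adopt. Besides the theorem for known $q$, they show that no examples are needed when $\delta=0$. They also give a counterexample for deterministic erasers without examples when $\delta>0$. Our bounds apply to randomized erasers with any number of examples.

Other general removal theorems give the attacker different resources. Zhang et al. (2024) use a quality oracle and a mixing perturbation oracle. Zhao et al. (2024) add Gaussian noise to images and analyze the result through differential privacy. Francati et al. (2025) find the critical rate of symbol corruption for watermarking codes. None of these results quantifies the value of watermarked examples.

Cayre et al. (2005) measured the leakage of a key through marked content for specific classical schemes. For LLMs, Jovanović et al. (2024) and Gu et al. (2024) learn particular watermarks from their outputs, and Pang et al. (2024) study trade-offs among attacks. To our knowledge, matching sample bounds over all bounded-distortion watermarks were not known. Inserting secret words chosen according to the content is not new; PostMark (Chang et al., 2024) does so. Padmark is a minimal instance of this idea for which optimality can be proved.

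Our proofs borrow several techniques. Conditioning on a random number of samples and telescoping a potential is the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012). Our peeling procedure is a variant of density decomposition (Tatti and Gionis, 2015). Ball growth and the ratios $2r-1$ are familiar from spanners and distance oracles (Althöfer et al., 1993; Thorup and Zwick, 2005), although our lower bound needs no girth conjecture. Appendix B uses regularized optimal transport (Cuturi, 2013; Blondel et al., 2018) to obtain a relaxed form of metric differential privacy (Chatzikokolakis et al., 2013). Using such a privacy guarantee to certify removal follows Zhao et al.

## 5 Conclusion

We replaced exact knowledge of the watermarked distribution in the impossibility theorem of Sato et al. by finitely many samples. Under hard budgets and in the range of (1), the worst-case sample complexity is $\Theta_r(N\delta^r/\eta^{r+1})$, and a one-word watermark attains it. Under average budgets, we found the optimal loss to first order in the regime of Theorem 3.4. Determining where real language models lie below these worst-case bounds is a natural next step.

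## A Proof of Theorem 3.3

### A.1 Reduction to a prior

An eraser is a stochastic matrix from $\mathcal X^m$ to $\mathcal X$. The erasers form a polytope $\mathcal E$, with or without a hard budget. For a fixed watermark, both $\Pr[Z\in D]$ and $\mathbb E\,d(Y,Z)$ are affine functions on $\mathcal E$.

**Lemma A.1.** *Let $\mathcal F$ be a family of affine functions on $\mathcal E$. Suppose every finite convex combination of its members has infimum at most $0$. Then some eraser makes all members of $\mathcal F$ at most $0$.*

*Proof.* For a finite subfamily, this is von Neumann's minimax theorem. The closed sets $\{F\le0\}$, $F\in\mathcal F$, therefore have the finite intersection property, and $\mathcal E$ is compact. ∎

Let $\nu$ be a finitely supported prior on watermarks. The *experiment of $\nu$* draws $(\gamma,D)\sim\nu$ and then $(X,Y)\sim\gamma$. In this experiment, let $q$ be the law of $Y$, and define

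$$\pi(z)=\Pr[z\in D],\qquad \pi(z\mid y)=\Pr[z\in D\mid Y=y],$$

$$V(\nu)=\sum_{z\in\mathcal S}p(z)\,\mathbb E\big(\pi(z\mid Y)-\pi(z)\big)^2.$$

Every $\gamma$ has first marginal $p$, and every $D$ has $p(D)\le\delta$. Hence

$$X\sim p\text{ is independent of }D,\qquad \sum_zp(z)\pi(z)\le\delta. \tag{2}$$

Now draw a watermark from $\nu$, and draw the examples and the target from that watermark. Let $T$ be independent and uniform on $\{0,\dots,m-1\}$. Let $\nu_T$ be the posterior given the first $T$ examples. Conditionally on $T$ and these examples, the watermark and the target follow the experiment of $\nu_T$.

**Lemma A.2.** $\mathbb E\,V(\nu_T)\le\delta/m$.

*Proof.* Let $Y_1,\dots,Y_m$ be conditionally independent outputs of the watermark. For each $z$, the sequence $\pi_i(z)=\Pr[z\in D\mid Y_1,\dots,Y_i]$ is a martingale in $[0,1]$. Its increments are orthogonal, so

$$\sum_{i=0}^{m-1}\mathbb E\,V(\nu_i)=\sum_zp(z)\sum_{i=0}^{m-1}\mathbb E\big(\pi_{i+1}(z)-\pi_i(z)\big)^2\le\sum_zp(z)\,\mathbb E\,\pi_m(z)^2\le\mathbb E\,p(D)\le\delta.\qquad∎$$

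### A.2 A robust watermark reveals its detector

Rescale the metric so that $\varepsilon'=1$. Let $\nu$ be a prior on watermarks with $d(X,Y)\le1$. For $y\in\operatorname{supp}q$, define

$$s(y)=\min\{\pi(z\mid y):z\in\mathcal S,\ d(y,z)\le2r-1\},\qquad \sigma(\nu)=\mathbb E\,s(Y).$$

The minimum is over a nonempty set, because $y$ is within distance $1$ of $\mathcal S$.

**Lemma A.3.** *If $\sigma=\sigma(\nu)\ge8\delta$, then*

$$V(\nu)\ge\frac{2\delta^2}{N}\Big(\frac{\sigma}{4\delta}\Big)^{r+1}.$$

*Proof.* For $A\subseteq\mathcal S$, let $\Gamma(A)$ be the set of points of $\operatorname{supp}q$ within distance $1$ of $A$. For $U\subseteq\operatorname{supp}q$ and $t\ge0$, put

$$w_t(U)=\sum_{y\in U}q(y)\,(s(y)-t)_+.$$

*Step 1: peeling.* Start with $\mathcal S_1=\mathcal S$ and $\mathcal Y_1=\operatorname{supp}q$. At stage $i$, consider for each nonempty $A\subseteq\mathcal S_i$ the equation

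$$w_t(\mathcal Y_i\cap\Gamma(A))=t\,p(A).$$

It has a unique solution $t\ge0$, since the left side is continuous, nonnegative and nonincreasing in $t$. Choose a set $A_i$ with the smallest solution, and call that solution $t_i$. Set

$$\mathcal S_{i+1}=\mathcal S_i\setminus A_i,\qquad \mathcal Y_{i+1}=\mathcal Y_i\setminus\Gamma(A_i),$$

and continue until $\mathcal S$ is exhausted. By the choice of $t_i$,

$$w_{t_i}(\mathcal Y_i\cap\Gamma(A))\ge t_i\,p(A)\quad\text{for all }A\subseteq\mathcal S_i, \tag{3}$$

with equality for $A=A_i$.

For $A\subseteq\mathcal S_{i+1}$, apply (3) to $A\cup A_i$ and subtract the equality for $A_i$. This gives $w_{t_i}(\mathcal Y_{i+1}\cap\Gamma(A))\ge t_i\,p(A)$. Hence $t_{i+1}\ge t_i$.

Since $d(X,Y)\le1$, the point $Y$ is removed no later than $X$. In other words, almost surely,

$$Y\in\mathcal Y_i\ \Longrightarrow\ X\in\mathcal S_i. \tag{4}$$

Write $t(x)=t_i$ for $x\in A_i$. If $Y$ is removed at stage $i$, then $t_i\le t(X)$, so $s(Y)\le(s(Y)-t_i)_++t(X)$. Taking expectations and using the equality case of (3), we obtain

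$$\sigma\le\sum_it_i\,p(A_i)+\mathbb E\,t(X)=2\,\mathbb E\,t(X).$$

Let $M=\sigma/(4\delta)\ge2$ and $G=\{z\in\mathcal S:t(z)>M\pi(z)\}$. By (2),

$$\sum_{z\in G}p(z)t(z)\ge\frac\sigma2-M\delta=M\delta. \tag{5}$$

*Step 2: ball growth.* Fix $z\in G\cap A_i$, and write $t=t_i>0$. Define

$$B_j=\{x\in\mathcal S_i:d(x,z)\le2j\},\qquad U_j=\mathcal Y_i\cap\Gamma(B_j).$$

Let $0\le j\le r-1$. Each $y\in U_j$ satisfies $d(y,z)\le2j+1\le2r-1$, so $s(y)\le\pi(z\mid y)$. Therefore

$$t\,p(B_j)\overset{(a)}{\le}w_t(U_j)\overset{(b)}{\le}\Pr[z\in D,\ Y\in U_j]\overset{(c)}{\le}\Pr[z\in D,\ X\in B_{j+1}]\overset{(d)}{\le}\frac tM\,p(B_{j+1}).$$

Here (a) is (3), and (b) uses $s(y)\le\pi(z\mid y)$. Step (c) uses (4) and the triangle inequality. Step (d) uses the independence in (2) and $z\in G$.

Since $B_0=\{z\}$, induction gives $p(B_{r-1})\ge M^{r-1}p(z)$. Applying (a) once more,

$$w_t(U_{r-1})\ge t\,M^{r-1}p(z). \tag{6}$$

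*Step 3: variance.* Let $y\in U_{r-1}$ satisfy $s(y)>t$. Since $\pi(z)\le t/2$,

$$\big(\pi(z\mid y)-\pi(z)\big)^2\ge\big((s(y)-t)+t/2\big)^2\ge2t\,(s(y)-t).$$

Together with (6), this yields

$$\mathbb E\big(\pi(z\mid Y)-\pi(z)\big)^2\ge2\,t(z)^2M^{r-1}p(z).$$

Multiply by $p(z)$ and sum over $z\in G$. By Cauchy–Schwarz, $|G|\le N$ and (5),

$$V(\nu)\ge2M^{r-1}\sum_{z\in G}\big(p(z)t(z)\big)^2\ge\frac{2M^{r-1}(M\delta)^2}{N}.\qquad∎$$

### A.3 Upper bound

The bound is trivial if $u=1$, so assume $u<1$. By Lemma A.1, it suffices to achieve it on average under each finitely supported prior $\nu$.

The eraser draws $T$, computes $\nu_T$, and outputs a minimizer in the definition of $s(Y)$ for $\nu_T$. On inputs of probability zero, it outputs $Y$. It always moves the target by at most $2r-1\le\alpha$, and its survival probability is $\mathbb E\,\sigma(\nu_T)$.

Lemma A.3 implies

$$\sigma(\nu_T)\le8\delta+4\delta\big(N\,V(\nu_T)/\delta^2\big)^{1/(r+1)}.$$

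By Jensen's inequality and Lemma A.2,

$$\mathbb E\,\sigma(\nu_T)\le8\delta+4\delta\Big(\frac{N}{\delta m}\Big)^{1/(r+1)}=8\delta+4u.$$

### A.4 Lower bound

Assume $N\ge\delta^{-r}$, so that $N\ge2$. We first show $\eta^*\ge\delta$. Take the points $0,1,b,b+1$ on the real line, with $b>\alpha+2$. Let $p(0)=\delta$ and $p(b)=1-\delta$. The watermark adds $1$, and the detector flags every point except $b$. No eraser can reach $b$ from $1$, so the survival probability is at least $\delta$.

This proves the claim when $u<40\delta$. Otherwise, apply Proposition 3.1 with

$$\theta=u/20\ge2\delta,\qquad v=\lceil r\theta/\delta\rceil\ge r+1,\qquad R=\lceil2m\theta\rceil.$$

The false positive rate is at most $\delta$. The survival probability is at least $\theta/(2(r+1))=u/(40(r+1))$.

It remains to check the size of the support. We have $v/r\le\theta/\delta+1\le3\theta/(2\delta)$, so $\binom vr\le(ev/r)^r\le(5\theta/\delta)^r$. Using $mu^{r+1}\le N\delta^r$ and $u^r\le1\le N\delta^r$,

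$$|\mathcal S|=1+R\binom vr\le\Big(\frac{mu}{10}+2\Big)\Big(\frac{u}{4\delta}\Big)^r\le\frac14\Big(\frac N{10}+2N\Big)\le N.\qquad∎$$

## B Extension to Average Budgets

Throughout this appendix, $\ell=\log(1/\delta)\ge1$, $h=\log(1+N/m)$ and $\eta\in(0,1)$.

**Proposition B.1.** *For every model and every $\varepsilon'>0$, there is an $m$-sample eraser such that every watermark with $\mathbb E\,d(X,Y)\le\varepsilon'$ satisfies*

$$\Pr[Z\in D]\le\eta+\frac7\ell,\qquad \mathbb E\,d(Y,Z)\le\varepsilon'\Big(1+\frac1\ell+\Big(1+\frac2\ell\Big)\frac{c(\eta)\,h}{\ell-2\log\ell}\Big).$$

**Proposition B.2.** *Let $\theta=\min\{1,2\eta\}$. If an integer $n\ge1$ satisfies $\lceil m\ell\rceil(2e/\delta)^{n+1}\le N$, then*

$$\alpha^*(N,m,\delta,\eta)\ge\Big(c(\eta)-\frac{3}{\theta\ell}\Big)n-1.$$

These two propositions imply Theorem 3.4. For the upper bound, apply Proposition B.1 with $\eta-7/\ell$ in place of $\eta$, and use the continuity of $c$ and the Lipschitz property of the loss. For the lower bound, the largest $n$ allowed in Proposition B.2 is $(1+o(1))\log(N/m)/\ell$, which tends to infinity.

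### B.1 Regularized transport

We construct kernels whose probabilities vary slowly with the input once they are well above $mp(z)$. The examples will control the smaller probabilities.

**Lemma B.3.** *Let $\gamma_1,\gamma_2$ be couplings with first marginal $p$, second marginals $q_1,q_2$, and expected distance at most $\varepsilon'$. Let $\tau,\Lambda>0$, and let $J\ge1$ be an integer. Put $\mu=q_1+\tau q_2+\tau p$ and $\lambda_j=j\Lambda/J$. There are Markov kernels $K_1,\dots,K_J$ from $\operatorname{supp}\mu$ to $\mathcal S$ with the following properties.*

1. *$\mu K_j=(1+2\tau)p$.*
2. *For all $x,y\in\operatorname{supp}\mu$ and $z\in\mathcal S$,*
$$K_j(y,z)+mp(z)\le e^{2\lambda_jd(x,y)}\big(K_j(x,z)+mp(z)\big).$$
3. *With $\operatorname{cost}(K)=\sum_{y,z}\mu(y)K(y,z)d(y,z)$,*
$$\frac1J\sum_{j=1}^J\operatorname{cost}(K_j)\le(1+\tau)\varepsilon'+\frac{(1+2\tau)h}{\Lambda}.$$

*Proof.* Let $\mathcal P$ be the polytope of kernels with property 1. It contains the kernel $K^\circ$ defined by

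$$\mu(y)K^\circ(y,z)=\gamma_1(z,y)+\tau\gamma_2(z,y)+\tau p(z)\mathbf 1[y=z],$$

and $\operatorname{cost}(K^\circ)\le(1+\tau)\varepsilon'$. Define the convex function

$$\Omega(K)=\sum_{y,z}\mu(y)\int_0^{K(y,z)}\log\Big(1+\frac{t}{mp(z)}\Big)\,dt.$$

For $K\in\mathcal P$, the bound $K(y,z)\le1$ and Jensen's inequality give

$$0\le\Omega(K)\le(1+2\tau)\sum_{z\in\mathcal S}p(z)\log\Big(1+\frac1{mp(z)}\Big)\le(1+2\tau)h.$$

Let $F(\lambda)=\min_{K\in\mathcal P}\{\lambda\operatorname{cost}(K)+\Omega(K)\}$, and let $K_j$ attain $F(\lambda_j)$. Evaluating the objective for $\lambda_{j-1}$ at $K_j$ gives

$$F(\lambda_j)-F(\lambda_{j-1})\ge\frac\Lambda J\operatorname{cost}(K_j).$$

Sum over $j$. Property 3 follows from $F(0)\ge0$ and $F(\Lambda)\le\Lambda\operatorname{cost}(K^\circ)+\Omega(K^\circ)$.

For property 2, fix $j$. The constraints are linear and the objective is continuously differentiable. The Karush–Kuhn–Tucker conditions therefore give functions $\varphi,\psi$ with

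$$\log\Big(1+\frac{K_j(y,z)}{mp(z)}\Big)=\big(\varphi(y)+\psi(z)-\lambda_jd(y,z)\big)_+. \tag{7}$$

Suppose $\varphi(y)>\varphi(x)+\lambda_jd(x,y)$. Then (7) and the triangle inequality give $K_j(y,z)\ge K_j(x,z)$ for all $z$, with strict inequality wherever $K_j(x,z)>0$. This is impossible, since both rows sum to one.

Hence $\varphi(y)\le\varphi(x)+\lambda_jd(x,y)$. The right side of (7) at $y$ then exceeds its value at $x$ by at most $2\lambda_jd(x,y)$, which is property 2. ∎

### B.2 Proof of Proposition B.1

Set

$$\tau=\frac1\ell,\qquad M=\frac1{\delta\ell^2}>1,\qquad \rho=\frac{c(\eta)\varepsilon'}2,\qquad \Lambda=\frac{\log M}{2\rho}.$$

We apply Lemma A.1 to both claimed inequalities, over all watermarks. A finite convex combination of them involves a prior $\nu^1$ for the distance and a prior $\nu^2$ for survival. If only one type of inequality occurs, take the two priors equal. It suffices to construct, for each $J$, one eraser that meets the distance bound under $\nu^1$ and has survival probability at most $\eta+7/\ell+1/J$ under $\nu^2$.

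The eraser draws $T$ and computes both posteriors $\nu^1_T$ and $\nu^2_T$. If the first $T$ examples have probability zero under a prior, it leaves that prior unchanged. Let $\gamma_i$ be the mean coupling under $\nu^i_T$. The eraser takes the kernels of Lemma B.3, sets $K=J^{-1}\sum_jK_j$, and draws $Z\sim K(Y,\cdot)$. If $Y\notin\operatorname{supp}\mu$, it outputs $Y$.

*Distance.* Under $\nu^1$, condition on $T$ and the first $T$ examples. The target has law $q_1\le\mu$. Property 3 gives the claimed bound, because $\log M=\ell-2\log\ell$.

*Survival.* Under $\nu^2$, condition in the same way and work in the experiment of $\nu^2_T$. Write $\Delta=d(X,Y)$. Call $j$ *good* if $e^{2\lambda_j\Delta}\le M$, that is, if $j\Delta/J\le\rho$. The fraction of indices that are not good is at most $(1-\rho/\Delta)_++1/J$, where the first term is read as $0$ when $\Delta=0$.

For good $j$, property 2 implies

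$$K_j(Y,z)\le MK_j(X,z)+\min\{K_j(Y,z),\,Mmp(z)\}.$$

Put $Q(y,z)=\min\{K(y,z),\,Mmp(z)\}$. Sum over $z\in D\cap\mathcal S$ and average over $j$. By concavity of the minimum,

$$K(Y,D)\le\frac1J+\Big(1-\frac\rho\Delta\Big)_++M\,K(X,D)+\sum_{z\in D\cap\mathcal S}Q(Y,z). \tag{8}$$

We bound the expectations of the last three terms in turn.

The function $1-\rho/\Delta$ is concave in $\Delta$. Take its tangent at $2\rho$ when $\eta\le1/2$, and at $\varepsilon'$ otherwise. Both tangents are nonnegative for $\Delta\ge0$, so

$$\Big(1-\frac\rho\Delta\Big)_+\le\begin{cases}\eta\Delta/\varepsilon'&(\eta\le1/2),\\ 2\eta-1+(1-\eta)\Delta/\varepsilon'&(\eta>1/2).\end{cases}$$

In either case, the expectation is at most $\eta$.

Property 1 and $\tau\le1$ give $pK\le3\ell p$ and $q_2K\le3\ell p$. By (2),

$$M\,\mathbb E\,K(X,D)\le3M\ell\delta=3/\ell.$$

For the last term, note that $\sum_zQ(y,z)^2/p(z)\le Mm\sum_zK(y,z)=Mm$. Write $\pi(z\mid Y)=\pi(z)+(\pi(z\mid Y)-\pi(z))$ and apply Cauchy–Schwarz to the second part:

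$$\mathbb E\sum_{z\in\mathcal S}Q(Y,z)\,\pi(z\mid Y)\le\sum_{z\in\mathcal S}(q_2K)(z)\,\pi(z)+\sqrt{Mm\,V(\nu^2_T)}.$$

The first summand is at most $3\ell\delta\le3/\ell$. By Lemma A.2 and Jensen's inequality, the second has mean at most $\sqrt{M\delta}=1/\ell$ over $T$ and the examples.

Substituting these bounds into (8) gives survival probability at most $\eta+7/\ell+1/J$. ∎

### B.3 Proof of Proposition B.2

We pad only a fraction $\theta$ of the texts, in such a way that the eraser cannot tell which ones.

Use the space of Section 3.1 with $R=\lceil m\ell\rceil$ and $v=\lceil(n+1)/\delta\rceil$. Give each text an extra bit, whose change adds $\kappa>0$ to the distance. This bit plays the role of the whitespace substitution of Sato et al.

The model chooses a uniform topic in $\{1,\dots,R\}$ and sets the bit to $0$. Its word set is a uniform $n$-set with probability $\theta$, and a uniform $(n+1)$-set otherwise. Thus

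$$|\mathcal S|\le R\binom{v+1}{n+1}\le R\,(2e/\delta)^{n+1}\le N.$$

The watermark sets the bit to $1$, and pads the text if it has $n$ words. The detector is the same as in Section 3.1. For every key, detection is certain, the false positive rate is at most $(n+1)/v\le\delta$, and $\mathbb E\,d(X,Y)=\theta+\kappa=:\varepsilon'$. We use the loss $\mathcal L(z,C)=d(z,f(C))$.

Consider an eraser whose survival probability is at most $\eta$ for every key, and draw the key at random. The event $\Phi$ that the target is fresh has probability at least $1-1/\ell$.

Condition on $\Phi$ and on the eraser's view, including $Z$. The word set $W'$ of the target is a uniform $(n+1)$-set whether or not padding occurred. So the conditional probability of padding is still $\theta$. Define

$$\xi=\begin{cases}1&\text{if }Z\notin\mathcal S,\\ 0&\text{if }Z\in\mathcal S\text{ has a different topic from }Y,\\ |W'\cap W''|/(n+1)&\text{if }Z\in\mathcal S\text{ has the same topic and word set }W''.\end{cases}$$

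We claim that, under this conditioning,

$$\Pr[Z\in D]\ge\theta\xi,\qquad \mathbb E\,d(Z,X)\ge n+(n+1-\theta)(1-2\xi). \tag{9}$$

In the first case, $Z$ is flagged, and the distance bound equals $\theta-1\le0$. In the second case, $d(Z,X)\ge2n+2$.

In the third case, given padding, the secret word is uniform in $W'$, which proves the first inequality. Let $W$ be the word set of $X$. By symmetry, $W$ is a uniform subset of $W'$ given its size, and $\mathbb E|W|=n+1-\theta$. Hence $\mathbb E|W\cap W''|=\xi(n+1-\theta)$. The second inequality follows from $|W\triangle W''|=|W|+|W''|-2|W\cap W''|$ and $|W''|\ge n$.

Now remove the conditioning. The first part of (9) gives $\mathbb E[\xi\mathbf 1_\Phi]\le\eta/\theta$. The second part then gives

$$\begin{aligned}\mathbb E\,d(Z,X)&\ge(2n+1-\theta)\Pr[\Phi]-2(n+1-\theta)\frac\eta\theta\\&\ge n+(n+1-\theta)\Big(1-\frac{2\eta}\theta\Big)-\frac{3n}\ell\\&=\theta\,c(\eta)\,n-\frac{3n}\ell.\end{aligned}$$

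The last equality is checked separately for $\theta=2\eta$ and $\theta=1$. Since $\mathbb E\,\mathcal L(Y,C)=\varepsilon'$, every admissible $\alpha$ satisfies

$$\alpha\ge\frac{\theta\,c(\eta)\,n-3n/\ell}{\theta+\kappa}-1.$$

Letting $\kappa\to0$ completes the proof. ∎
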